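\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}

\newcommand{\An}{\operatorname{An}}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\conn}{\textsf{Connected}}
\newcommand{\disc}{\textsf{Disconnected}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\lhd$}}{\end{proof}}

\title{The price of v-structures: tight bounds for learning\\ Bayesian networks of small connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint-based algorithms learn the graph of a probabilistic graphical model from conditional independence tests. Korhonen, Fomin and Parviainen proved that an $n$-vertex Markov network of maximum pairwise connectivity $\kappa$ can be learned by $n^{\Oh(\kappa)}$ tests with conditioning sets of size at most $\kappa$. We determine how far this theorem extends to Bayesian networks, with $\kappa$ measured in the skeleton. For every $n$ and every $\kappa\ge2$ we find the exact worst-case size of the conditioning sets. It is $2\log_2 n+\Oh(1)$ for $\kappa=2$, and
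\[
\Theta\big(n^{\log(\kappa-1)/\log(2\kappa-2)}\big)
\]
for $\kappa\ge3$. Thus no function of $\kappa$ bounds it, but it is sublinear for every fixed $\kappa$, whatever the in-degrees are. The lower bound holds for planar skeletons of treewidth two. We also show that $n^{\Oh(\kappa)}$ tests suffice when their size may exceed the optimum by an absolute constant factor. The exponent is optimal up to a constant factor: $n^{\Omega(\kappa)}$ tests are needed even when tests of size $n^{1-\Oh(1/\kappa)}$ are allowed.
\end{abstract}

\section{INTRODUCTION}

A probabilistic graphical model records the conditional independencies of a distribution in a graph. The graph of a Markov network is undirected, and that of a Bayesian network is a directed acyclic graph (DAG). A constraint-based algorithm recovers the graph by asking whether two variables are independent given a set $S$ of other variables. We make the usual assumptions that the distribution is faithful to the graph and that every answer is correct. Statistical tests lose power quickly as $S$ grows, so two resources matter: the \emph{size} $|S|$ of the tests, and their number.

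For Markov networks, \citet{KFP} showed that both resources are governed by the \emph{maximum pairwise connectivity} $\kappa$. This is the largest number of internally vertex-disjoint paths, each with at least two edges, between two vertices. Tests of size $\kappa$ are necessary, and $n^{\kappa+2}$ tests of size at most $\kappa$ are sufficient. They also remark, without an example or a bound, that v-structures can make $\kappa$ and all other kinds of connectivity useless for Bayesian networks.

We examine this remark. \emph{How large must the tests be if the skeleton of a Bayesian network has small connectivity? How many tests of that size are needed?} The skeleton is the natural place to measure $\kappa$. In the moral graph, $\kappa$ is at least the maximum in-degree minus one, and it is classical that parent sets serve as conditioning sets. In the skeleton, $\kappa$ can be $1$ while the in-degree is $n-1$.

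Our first contribution is an exact answer to the first question. For $k\ge2$, consider the sequence
\[
\underbrace{1,\dots,1}_{k^2},\quad \underbrace{2,\dots,2}_{k(k-1)^2},\quad \underbrace{4,\dots,4}_{k(k-1)^3},\quad \underbrace{8,\dots,8}_{k(k-1)^4},\quad\dots
\]
and let $Q(n,k)$ be the largest number of initial terms whose sum is at most $n-2$. To learn the $n$-vertex DAGs with $\kappa\le k$, tests of size $Q(n,k)$ are necessary (Theorem~\ref{thm:lower}) and sufficient (Theorem~\ref{thm:upper}). Table~\ref{tab} shows how $Q$ grows.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $k=2$ & $k=3$ & $k=5$ & every $k\ge3$\\
\midrule
Markov networks \citep{KFP} & $2$ & $3$ & $5$ & $k$\\
Bayesian networks & $2\log_2n+\Oh(1)$ & $\Theta(n^{1/2})$ & $\Theta(n^{2/3})$ & $\Theta(n^{\alpha_k})$\\
\bottomrule
\end{tabular}
\caption{Worst-case size of the tests when $\kappa\le k$. Here $\alpha_k=\log(k-1)/\log(2k-2)$.}
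\label{tab}
\end{table}

The extremal skeletons have treewidth two. Hence neither the size bound $\kappa$ of Korhonen et al., nor their bound $2\kappa$ for bounded treewidth, extends to DAGs with any function of $\kappa$ in its place. This confirms one reading of their remark. However, small connectivity always saves a polynomial factor over the trivial bound $n-2$. If the pairwise edge-connectivity is also bounded, then tests of constant size suffice (Theorem~\ref{thm:edge}).

We then turn to the number of tests. Trying all sets of size $Q(n,k)$ takes superpolynomially many tests. We show that $\Oh(n^{2k+6})$ tests of size at most $32\,Q(n,k)$ are enough (Theorem~\ref{thm:algo}). We also show that $n^{k/4-\Oh(1)}$ tests are needed, even if they may be polynomially larger than that (Theorem~\ref{thm:count}). So the bound $n^{\Theta(\kappa)}$ on the number of tests carries over from Markov networks, while the size rises from $\kappa$ to $\Theta(Q(n,\kappa))$.

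\medskip\noindent{\bf Related work.}
The PC algorithm \citep{SGS} is efficient on DAGs of bounded degree. \citet{AGM} use small cuts to speed it up heuristically, \citet{SS} exploit local separators under additional assumptions, and \citet{TP} use the treewidth of the moral graph. \citet{AC} compute minimum d-separators in a known DAG. \citet{WL} and \citet{Koc} describe what tests of bounded size reveal. \citet{HPS} consider the connectivity of the skeleton and show that it does not control how many oracle errors can be tolerated. We know of no earlier bound on the size of the tests in terms of this parameter.

The algorithm closest to ours is that of \citet{FZU}, which builds on \citet{SZU}. It makes $n^{\Oh(s)}$ tests, where $s\le\kappa+2$ is the size of the largest undirected clique of the essential graph. It conditions on whole ancestral sets, so its tests can have linear size. From these two papers we take the plan of growing an ancestral set and the test that detects descendants of colliders. From \citet{KFP} we take the stopping rule for unknown $\kappa$, and the use of randomly labeled powers of paths in lower bounds.

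Our extremal skeletons are variants of the recursive diamond graphs. \citet{Gas} used those to show that arbitrarily many edge-disjoint paths do not force four internally vertex-disjoint paths between any two vertices. For $k=2$ our skeletons are finite parts of the Farey graph, which plays a similar role for infinite graphs \citep{Kur}.

\section{NOTATION}

Throughout, $n\ge3$ and $k\ge2$. For a graph $G$, we write $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$. The graph $G\setminus X$ is obtained by deleting the vertex set $X$, and $G-xy$ by deleting the edge $xy$ if it is present. By Menger's theorem, $\kappa(G)\le k$ if and only if any two vertices $x,y$ can be separated in $G-xy$ by at most $k$ other vertices. In that case two vertices have at most $k$ common neighbors, and cliques have at most $k+2$ vertices. Passing to a subgraph does not increase $\kappa$.

The unknown DAG is $D$. It has vertex set $V$ of size $n$ and skeleton $G$, and $\kappa(D)=\kappa(G)$. The \emph{tail} of an edge oriented $x\to y$ is $x$. We write $\Pa(v)$ for the parents of $v$ and $\An(X)$ for the ancestors of $X$, including $X$ itself. A set $A$ is \emph{ancestral} if $\An(A)=A$. The \emph{moral graph} $M_D(X)$ is obtained from $G[\An(X)]$ by turning $\Pa(w)$ into a clique for every $w\in\An(X)$.

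A test is a triple $(S,u,v)$ with distinct $u,v\notin S$. The answer is \disc{} if $S$ d-separates $u$ and $v$, and \conn{} otherwise. By \citet{LDLL}, $S$ d-separates $u$ and $v$ if and only if it separates them in $M_D(S\cup\{u,v\})$. For nonadjacent $u,v$, let $\sigma(D,u,v)$ be the minimum size of a d-separator. We use four standard facts, of which the first three follow directly from this criterion.
\begin{itemize}
\item[(F1)] If $\Pa(v)\subseteq S$, $u\notin S$ and $v\notin\An(S\cup\{u\})$, then $S$ d-separates $u$ and $v$.
\item[(F2)] Deleting arcs preserves d-separation. A test inside an ancestral set $A$ has the same answer in $D$ and in $D[A]$.
\item[(F3)] $\sigma(D,u,v)$ is the minimum size of a $u$-$v$-separator in $M_D(\{u,v\})$ \citep{AC}.
\item[(F4)] Two DAGs are \emph{equivalent}, that is, they answer all tests alike, if and only if they have the same skeleton and the same v-structures \citep{VP}. A v-structure is a triple $a\to c\leftarrow a'$ with $a,a'$ nonadjacent. If $S$ d-separates $a$ and $a'$, then a common neighbor $c$ forms a v-structure with them if and only if $c\notin S$.
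\end{itemize}
To \emph{learn} $D$ is to find its skeleton and v-structures. By (F4), it is enough to find the skeleton and one d-separator for each nonadjacent pair.

Let $T$ be the infinite rooted tree in which every node has $k-1$ children. A node at depth $j\ge0$ has \emph{length} $2^j$ and \emph{cost} $\lceil2^{j-1}\rceil$. Let $\len(t)$ and $\cost(t)$ be the total length and the total cost of the first $t$ nodes in breadth-first order. No $t$ nodes have smaller totals, and $\cost(t)=(\len(t)+1)/2$ for $t\ge1$. Define
\[
Q_r(n,k)=\max\{t_1+\dots+t_r:\ \cost(t_1)+\dots+\cost(t_r)\le n-2\},
\]
where the $t_i$ are nonnegative integers. This is the largest number of nodes of total cost at most $n-2$ in $r$ copies of $T$. The function from the introduction is $Q(n,k)=Q_k(n,k)$. It is nondecreasing in $k$, and $Q(n,k)\ge\min(n-2,k^2)$.

\begin{lemma}
We have $Q(n,2)=2\log_2n+\Oh(1)$. For $k\ge3$ we have $Q(n,k)=\Theta(n^{\alpha_k})$, with constants independent of $k$.
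\end{lemma}
\begin{proof}
Let $n_d-2$ be the total cost of the nodes of depth at most $d$ in $k$ copies of $T$. For $k=2$ we have $n_d=2^{d+1}+2$ and $Q(n_d,2)=2d+2$, which gives the first statement.

Let $k\ge3$ and $Q=Q(n,k)$. Then $n_d=\Theta((2k-2)^{d+1})$ and $(2k-2)^{1-\alpha_k}=2$. If $n<n_0=k+2$, then $Q=n-2$ and $n^{1-\alpha_k}\le2$. If $n_d\le n<n_{d+1}$, then $n^{1-\alpha_k}=\Theta(2^d)$. In this case each of the $Q+1$ shallowest nodes costs at most $2^d$, and at least half of the $Q$ shallowest nodes cost at least $2^{d-1}$. Hence $Q=\Theta(n/2^d)$.
\end{proof}

\section{LOWER AND UPPER BOUNDS FOR THE SIZE OF TESTS}

We begin with the construction. It rests on the fact that many disjoint paths of the moral graph can pass around a single vertex through its parents.

\begin{theorem}\label{thm:lower}
There are two $n$-vertex DAGs with different skeletons that give the same answer to every test of size less than $Q(n,k)$. Both skeletons are planar, have treewidth at most two, and satisfy $\kappa\le k$.
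\end{theorem}

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={draw,circle,inner sep=1pt,minimum size=6mm}]
\node (u) at (0,0) {$u$}; \node (v) at (5,0) {$v$};
\node (a) at (2,0.9) {$c_1$}; \node (b) at (2,-0.9) {$c_2$};
\node (z) at (3.9,1.5) {$z$}; \node (p) at (2.7,2.1) {$z'$};
\node (q) at (5.3,1.3) {$z''$}; \node (y) at (3.9,-1.4) {$y$};
\foreach \s/\t in {u/a,u/b,a/v,b/v,z/a,z/v,p/a,p/z,q/z,q/v,y/b,y/v} \draw[->] (\s)--(\t);
\draw[->,dashed] (u)--(v);
\end{tikzpicture}
\caption{The construction for $k=2$, $t_1=3$ and $t_2=2$. The moral graph has five internally disjoint $u$-$v$-paths, through $c_1$, $z$, $z'z''$, $c_2$ and $y$. No test of size less than $Q(8,2)=5$ detects the dashed arc.}
\label{fig}
\end{figure}

\begin{proof}
Let $T'$ be a finite rooted tree. We \emph{attach} $T'$ to an edge $xy$ as follows. For each child $s$ of the root, create a vertex $z$ with arcs $z\to x$ and $z\to y$, and recursively attach the subtree at $s$ to each of the edges $zx$ and $zy$. A node at depth $j\ge1$ gives rise to $2^{j-1}$ vertices. Each vertex has no parents when it is created, so no directed cycle appears.

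Choose $t_1,\dots,t_k$ attaining $Q=Q(n,k)$, and start with two vertices $u,v$. For each $i$ with $t_i\ge1$, add a path $u\to c_i\to v$, and attach to $c_iv$ the tree formed by the first $t_i$ nodes of $T$. See Figure~\ref{fig}. This creates $2+\sum_i\cost(t_i)\le n$ vertices, all of them ancestors of $v$. Add isolated vertices to obtain an $n$-vertex DAG $D$, and let $D^+$ be $D$ with the arc $u\to v$.

\begin{claim}
The skeleton of $D^+$ is planar, has treewidth at most two, and satisfies $\kappa\le k$.
\end{claim}
\begin{claimproof}
Apart from isolated vertices, it is built from the edge $uv$ by repeatedly adding a vertex $z$ adjacent to both ends of an edge $xy$. Such graphs are planar and have treewidth at most two.

Adding $z$ raises the connectivity of the pair $x,y$ by one. It does not affect any other old pair, because a path through $z$ can use $xy$ instead and still has an internal vertex. The new vertex has connectivity one with $x$ and with $y$, and at most two with any other vertex. Finally, the edge $uv$ is used at most $k$ times, and every other edge at most $k-1$ times.
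\end{claimproof}

\begin{claim}\label{cl:paths}
The graph $M_D(\{u,v\})$ has $Q$ internally vertex-disjoint $u$-$v$-paths, each entering $v$ from a parent.
\end{claim}
\begin{claimproof}
We show by induction that attaching $T'$ to $xy$ creates $|T'|-1$ vertex-disjoint paths of the moral graph from $\Pa(x)$ to $\Pa(y)$, consisting of new vertices. Let $s$ be a child of the root, with vertex $z$ and a subtree of $t$ nodes. By induction there are $t-1$ paths from $\Pa(x)$ to $\Pa(z)$ and $t-1$ paths from $\Pa(z)$ to $\Pa(y)$. As $\Pa(z)$ is a clique, we can join them in pairs. Together with the one-vertex path $z$, this gives $t$ paths. Summing over $s$ completes the induction.

Since $u\in\Pa(c_i)$, the $t_i-1$ paths created at $c_iv$ extend to $u$-$v$-paths. The path $u,c_i,v$ is one more.
\end{claimproof}

The remaining step is a special case of Lemma~3.6 of \citet{Koc}, and we prove it directly. The two DAGs have the same ancestor relation. Take a test $(S,x,y)$ with $|S|<Q$, and let $M$ and $M^+$ be its moral graphs in $D$ and $D^+$. If $v$ is not a vertex of $M$, or if $u\in S$, then $M\setminus S=M^+\setminus S$. Otherwise, all additional edges of $M^+$ join $u$ to the clique of $M$ formed by $v$ and its parents in $D$. One of the paths of Claim~\ref{cl:paths} has no internal vertex in $S$, so $u$ already reaches this clique in $M\setminus S$. Thus $M\setminus S$ and $M^+\setminus S$ have the same components.
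\end{proof}

For the matching upper bound, we turn disjoint paths of the moral graph into paths of the skeleton, and then show that small connectivity forces these paths to be long. The first step works in every DAG.

\begin{lemma}\label{lem:strands}
Let $u,v$ be nonadjacent, with $v\notin\An(u)$, and let $m=\sigma(D,u,v)$. There are $u$-$v$-paths $P_1,\dots,P_m$ in the skeleton and disjoint nonempty sets $I_1,\dots,I_m\subseteq V\setminus\{u,v\}$ such that every edge of $P_i$ not incident with $u$ has its tail in $I_i$.
\end{lemma}
\begin{proof}
The vertex $v$ has no child in $\An(\{u,v\})$, so $u$ and $v$ are nonadjacent in $M=M_D(\{u,v\})$. By (F3) and Menger's theorem, $M$ has $m$ internally vertex-disjoint $u$-$v$-paths, which we may take to be induced. Let $I_i$ be the interior of the $i$th path.

To obtain $P_i$, replace each edge $aa'$ that is not in the skeleton by $a\to c\leftarrow a'$, where $c$ is a common child in $\An(\{u,v\})$. An induced path spans no triangle. So $c$ is not on the path, and it is not used for two edges of the path. Hence $P_i$ is a path. The tails of its edges lie on the original path and differ from $v$.
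\end{proof}

We call $P_i$ a \emph{strand} and the elements of $I_i$ its \emph{private vertices}. Two strands can share only edges incident with $u$. A set of $t$ strands is \emph{costly} if it has at least $\cost(t)$ private vertices in total. A vertex is the tail of at most two edges of a path, which gives the second of the following observations.
\begin{itemize}
\item[(S1)] A single strand is costly.
\item[(S2)] A set of strands with $L$ edges not incident with $u$ has at least $L/2$ private vertices. In particular, $t$ strands with at least $\len(t)$ such edges are costly.
\item[(S3)] If the strands can be partitioned into at most $r$ costly sets, then $m\le Q_r(n,k)$.
\end{itemize}

For the next two lemmas, assume that $\kappa(G)\le k$. For $x\ne y$, an \emph{$x$-$y$-bundle} is a set of edge-disjoint $x$-$y$-paths in $G$. Let $J$ be the set of their internal vertices. The bundle is \emph{bypassed} if $x$ and $y$ are connected in $(G-e)\setminus Z$ for every $Z\subseteq J$ with $|Z|\le k$ and every pair $e$ of vertices of $J\cup\{x,y\}$. The bypass uses up one vertex of every small separator. This is why the nodes of $T$ have $k-1$ children and not $k$.

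\begin{lemma}\label{lem:bundle}
A bypassed bundle of $t$ paths has at least $\len(t)$ edges.
\end{lemma}
\begin{proof}
We use induction on the number of edges. Let $\epsilon=1$ if the edge $xy$ is one of the paths, and $\epsilon=0$ otherwise. We may assume $t>\epsilon$. Let $H$ be the union of the other $t-\epsilon$ paths.

Some set $X$ of at most $k$ vertices separates $x$ from $y$ in $G-xy$. Since the bundle is bypassed, $X\not\subseteq J$. So $X\cap J$ is an $x$-$y$-separator of $H$ with at most $k-1$ vertices. Let $Z\subseteq X\cap J$ be an inclusion-minimal such separator, and let $C_x,C_y$ be the components of $x$ and $y$ in $H\setminus Z$. Every vertex of $Z$ has a neighbor in each of them.

Cut each of the $t-\epsilon$ paths at its first vertex in $Z$. The initial segments ending at $z$ form an $x$-$z$-bundle, say with $a_z$ paths, whose internal vertices lie in $C_x$. This bundle is bypassed. Indeed, delete at most $k$ of its internal vertices and at most one edge between two of its vertices. Then $x$ still reaches $y$, because the original bundle is bypassed, and $y$ still reaches $z$ through $C_y$.

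Symmetrically, the segments starting at the last vertex in $Z$ form bypassed $z$-$y$-bundles, say with $a'_z$ paths. Assume without loss of generality that $\sum_z\len(a_z)\le\sum_z\len(a'_z)$. By induction, the original bundle has at least $\epsilon+2\sum_z\len(a_z)$ edges.

This number is the total length of some $t$ nodes of $T$. Take the root if $\epsilon=1$, assign a different child of the root to each $z\in Z$, and take the first $a_z$ nodes of its subtree. The number is therefore at least $\len(t)$.
\end{proof}

To apply the lemma we must find bypassed bundles. For distinct $u,v$, a \emph{$u$-$v$-cut} is a pair $(K,Z)$ such that
\begin{itemize}
\item $G[K]$ is connected, $u\in K$, $Z\subseteq N(K)$, $|Z|\le k$ and $v\notin K\cup Z$;
\item at most one edge, called the \emph{leak}, joins $K$ to $V\setminus(K\cup Z)$.
\end{itemize}
A cut always exists. Take a smallest $u$-$v$-separator $X$ of $G-uv$, let $K$ be the component of $u$ in $(G-uv)\setminus X$, and let $Z=X\cap N(K)$. Only $uv$ can be a leak of this cut.

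A cut is \emph{final} if no cut $(K',Z')$ has $K'\supseteq K\cup Z$ and $K'\ne K$. The \emph{exit} of a $u$-$v$-path is its last vertex in $K\cup Z$. Either the exit lies in $Z$, or the path continues from it along the leak.

\begin{lemma}\label{lem:cut}
Let $(K,Z)$ be a final $u$-$v$-cut and let $z\in Z$. A $z$-$v$-bundle of $t$ paths with no internal vertex in $K\cup Z$ has at least $\len(t)$ edges.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bundle}, it suffices to show that the bundle is bypassed. Suppose that $Z'$ and $e$ violate the definition, and let $K'$ be the component of $z$ in $(G-e)\setminus Z'$. The connected graph $G[K\cup Z]$ contains neither $e$ nor a vertex of $Z'$, so $K'\supseteq K\cup Z$. Then the cut $(K',Z'\cap N(K'))$ shows that $(K,Z)$ is not final.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\kappa(D)\le k$, then $\sigma(D,u,v)\le Q(n,k)$ for all nonadjacent $u,v$. Moreover, there is an algorithm that learns every DAG $D$, without knowing $\kappa(D)$, by tests of size at most $Q(n,\max(\kappa(D),2))$.
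\end{theorem}
\begin{proof}
By symmetry assume $v\notin\An(u)$, and take the $m=\sigma(D,u,v)$ strands. If $(K,Z)$ is a final $u$-$v$-cut and $z\in Z$, then the strands with exit $z$ are costly. Indeed, their parts from $z$ onward avoid $u$ and so form a bundle, to which Lemma~\ref{lem:cut} and (S2) apply.

Since $u$ and $v$ are nonadjacent, some cut has no leak. Choose such a cut $(K_1,Z_1)$ with $K_1$ inclusion-maximal, and note that $Z_1=N(K_1)$. If it is final, then $m\le Q(n,k)$ by (S3).

Otherwise choose a cut $(K,Z)$ with $K\supseteq K_1\cup Z_1$ and $K\ne K_1$, and with $K$ inclusion-maximal. This cut is final. By the choice of $K_1$, it has a leak $xy$ with $x\in K$. Since $N(K_1)\subseteq K$, we have $x\notin K_1$. So the leak is not incident with $u$, and at most one strand uses it.

If at most $k$ different exits occur, we are done by (S1) and (S3). We may therefore assume that $Z=\{z_1,\dots,z_k\}$, that $t_i\ge1$ strands have exit $z_i$, and that one strand $P$ has exit $x$. It remains to pay for $P$.

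\smallskip\noindent\emph{Case $k\ge3$.} All neighbors of $u$ lie in $K$. So the edge by which a strand arrives at $z_1$ is not incident with $u$. The strands with exit $z_1$, together with $P$, thus have at least
\[
\frac{\len(t_1)+t_1}{2}+1=\cost(t_1)+\frac{t_1+1}{2}
\]
private vertices. Let $j\ge1$ be the depth of node number $t_1+1$ of $T$. As $k-1\ge2$, we have $t_1\ge2^j-1$, so this node costs at most $(t_1+1)/2$. These $t_1+1$ strands are therefore costly, and (S3) applies with $r=k$.

\smallskip\noindent\emph{Case $k=2$.} Let $C$ be the component of $v$ in $G\setminus(K\cup Z)$. It is adjacent to all three exits $x,z_1,z_2$. Let $K_0\supseteq K_1$ be the component of $u$ in $G[K\setminus\{x\}]$. Then $N(K_0)\subseteq\{x,z_1,z_2\}$. If equality held, $G$ would have a $K_{2,3}$ minor. As $K_{2,3}$ has maximum degree three, $G$ would contain a subdivision of it, contradicting $\kappa(G)\le2$. Hence $(K_0,N(K_0))$ is a cut without a leak, and $K_0=K_1$. Since $Z_1\subseteq K$, we get $Z_1=\{x\}$.

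So every strand passes through $x$. On each strand other than $P$, take the segment from $x$ to the first vertex outside $K$. These segments form an $x$-$z_1$-bundle and an $x$-$z_2$-bundle, say with $t'_1$ and $t'_2$ paths. Both are bypassed through $C$. The $m-1$ strands other than $P$ thus have at least
\[
\len(t_1)+\len(t_2)+\len(t'_1)+\len(t'_2)\ge2\big(\len(a)+\len(a')\big)
\]
edges not incident with $u$, where $(a,a')$ is one of $(t_1,t_2)$ and $(t'_1,t'_2)$. For $k=2$ we have $\len(a)+1=2^a=\cost(a+1)$. Counting private vertices gives
\[
n-2\ge1+\len(a)+\len(a')\ge\cost(a+1)+\cost(a').
\]
Hence $m=a+a'+1\le Q(n,2)$. This proves the first statement.

\smallskip
For the algorithm we use the stopping rule of \citet{KFP}. For $k=2,3,\dots$, make all tests of size at most $Q(n,k)$. Let $H$ be the graph of the pairs that no test has separated, and stop if $\kappa(H)\le k$. Always $G\subseteq H$, and $G=H$ once $k\ge\kappa(G)$. So the algorithm stops exactly at $k=\max(\kappa(G),2)$, and it has then learned $D$ by (F4).
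\end{proof}

Strands also show that the dependence on $n$ disappears when edge-connectivity is bounded. Let $\lambda(G)$ be the largest number of edge-disjoint paths between two vertices of $G$.

\begin{theorem}\label{thm:edge}
Every DAG with skeleton $G$ can be learned by tests of size at most $\kappa(G)\lambda(G)\le\lambda(G)^2$.
\end{theorem}
\begin{proof}
Let $u,v$ be nonadjacent, with $v\notin\An(u)$. Classify the strands by their last vertex in a smallest $u$-$v$-separator of $G$. Within a class, the parts from that vertex to $v$ are edge-disjoint. Hence $\sigma(D,u,v)\le\kappa(G)\lambda(G)$. Now make all tests of size $q=0,1,\dots$, define $H$ as above, and stop when $\kappa(H)\lambda(H)\le q$.
\end{proof}

\section{A LOWER BOUND FOR THE NUMBER OF LARGE TESTS}

The lower bound of \citet[Theorem~4.1]{KFP} hides separators of about $\kappa/2$ vertices. For tests of size $q$, that argument gives roughly $(n/q)^{\kappa/2}$, which is only $n^{\Oh(\kappa/\log\kappa)}$ at $q=Q(n,\kappa)$. To obtain an exponent linear in $\kappa$, we build a DAG in which large tests defeat themselves. A large conditioning set almost surely activates many v-structures, and then the separators have $\Omega(\kappa^2)$ vertices.

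\begin{theorem}\label{thm:count}
Fix an integer $p\ge3$. For infinitely many $n$, every algorithm that learns the $n$-vertex DAGs with $\kappa\le4p+4$ by tests of size at most $n^{1-1/p}$ makes more than $n^{p-2}$ tests in the worst case. This holds also for randomized algorithms with error probability at most $1/3$.
\end{theorem}
\begin{proof}
Let $L=p^2$, and let $m$ be a large multiple of $L$. The DAG $D$ has four kinds of vertices.
\begin{itemize}
\item \emph{Band vertices} $b_1,\dots,b_{mL}$, with $b_i\to b_j$ whenever $0<j-i\le p$. They are divided into $m$ consecutive \emph{blocks} of size $L$, and each block into $p$ \emph{groups} of size $p$.
\item \emph{Connectors} $c_{i,j}$ for $1\le i<m$ and $1\le j\le p$. The parents of $c_{i,j}$ are the $j$th groups of blocks $i$ and $i+1$.
\item \emph{Hubs} $h_1,\dots,h_m$. The parents of $h_i$ are block $i$ and, where they exist, $c_{i,1},\dots,c_{i,p}$ and $h_{i-1}$.
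\item \emph{Triggers} $g_1,\dots,g_{m/L}$. The parents of $g_j$ are its \emph{own hubs} $h_{(j-1)L+1},\dots,h_{jL}$ and $g_{j-1}$, where $g_0$ stands for $h_m$.
\end{itemize}
There are $n\le3mL$ vertices, so at least a fraction $1/(3L^2)$ of them are triggers. Every vertex that is not a trigger is an ancestor of every trigger.

\begin{claim}
$\kappa(D)\le4p+4$.
\end{claim}
\begin{claimproof}
Band vertices and connectors have degree at most $2p+3$, so we only need to consider pairs of hubs and triggers.

For a pair $h_i,w$, let $K$ consist of $h_i$ and block $i$. For a pair $g_j,w$ with $w=g_{j'}$ and $j<j'$, let $K$ consist of $g_j$, its own hubs, their blocks, and the connectors between two of these blocks. In both cases $N(K)$ has at most $2p$ band vertices, at most $2p$ connectors, and at most four other vertices. The only possible edge from $K$ to $w$ is the edge joining the pair. So $N(K)\setminus\{w\}$ separates the pair once that edge is deleted.
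\end{claimproof}

\begin{claim}
Label the vertices of $D$ uniformly at random. A fixed test of size at most $n^{1-1/p}$ is answered \disc{} with probability at most $n^{1-p+o(1)}$.
\end{claim}
\begin{claimproof}
Let $S$ be the conditioning set, let $s=|S|$, and let $M$ be the moral graph of the test. The set $S$ contains $r$ prescribed vertices with probability at most $(s/n)^r$.

Suppose first that $s\le\log^2n$. In each component of $M\setminus S$, the topologically first vertex has all its parents in $S$. The vertices $b_1,\dots,b_p$ form a clique, and every other vertex has at least $p$ parents. So if there are two components, then $S$ contains a parent set of size at least $p$. This has probability at most $n(s/n)^p\le n^{1-p+o(1)}$.

Now let $s>\log^2n$. The probability that $S$ contains no trigger is at most $e^{-s/(3L^2)}=n^{-\omega(1)}$. If $S$ contains a trigger, then $M$ contains all vertices other than triggers. They are covered by $m$ cliques of $M$, the $i$th consisting of $h_i$ and its parents. Because of the connectors, $M$ contains a fixed perfect matching between any two consecutive blocks.

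Hence $M\setminus S$ is connected unless $S$ meets all $L$ edges of one of these matchings, or contains all $L$ own hubs of a trigger. This has probability at most $n2^L(s/n)^L\le2^Ln^{1-p}$.
\end{claimproof}

Fix the random choices of an algorithm that makes at most $n^{p-2}$ tests, and consider the tests it makes when every answer is \conn. By the union bound, these are the correct answers for a $1-o(1)$ fraction of the labelings. On all of these labelings the algorithm outputs the same skeleton. The skeleton of $D$ is neither complete nor empty, so at most half of all permutations are automorphisms of it. Thus this output is correct for at most half of the labelings, and the success probability is at most $1/2+o(1)$.
\end{proof}

For $k\ge28$, the choice $p=\lfloor k/4\rfloor-1$ satisfies $2^p>2k-2$, that is, $1-1/p>\alpha_k$. The theorem then covers tests that are polynomially larger than $Q(n,k)$.

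\section{POLYNOMIALLY MANY TESTS}

We now match both lower bounds at once, up to constant factors in the size and in the exponent. The algorithm grows an ancestral set $A$. The main task is to find the parents of a new vertex without conditioning on all of $A$, or even on all of those parents.

A \emph{source} is a vertex outside $A$ whose parents all lie in $A$. For $v\notin A$, let $B(v)$ be the set of vertices of $A$ with a child in $\An(v)\setminus A$. If $v$ is a source, then $B(v)=\Pa(v)$.

\begin{lemma}\label{lem:parents}
Let $\kappa(D)\le k$. Given an ancestral set $A$, the DAG $D[A]$ and a vertex $v\notin A$, we can use $\Oh(n^{2k+4})$ tests of size at most $32\,Q(n,k)$ to compute a set $\hat B(v)$ with $B(v)\subseteq\hat B(v)\subseteq A$. Each vertex of $A\setminus\hat B(v)$ is separated from $v$ by one of the tests. If $B(v)=B(s)$ for some source $s$, then $\hat B(v)=B(v)$.
\end{lemma}
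\begin{proof}
For $U\subseteq A$, let $D_U$ be $D[A]$ together with a vertex $v$ that has parent set $U$ and no children. A \emph{region of} $y\in A$ is the component of $y$ in $G[A]\setminus X$, for some $X\subseteq A\setminus\{y\}$ with $|X|\le k$.

Start with $U=A$. A \emph{guess} is a pair $(x,R)$ with $x\in U$, where either $R=\{x\}$ or
\[
R=\{x\}\cup\big((K\cup K')\setminus\{y,z\}\big)
\]
for regions $K,K'$ of some $y,z\in A$. For each guess, compute a minimum d-separator $S$ of $x$ and $v$ in $D_{U\setminus R}$. If $|S|\le32\,Q(n,k)$, make the test $(S,x,v)$. If the answer is \disc, remove $x$ from $U$ and begin a new pass. When a whole pass removes nothing, return $\hat B(v)=U$. There are at most $n$ passes, each with $\Oh(n^{2k+3})$ guesses.

Consider a test $(S,x,v)$ with $S\cup\{x\}\subseteq A$. In its moral graph, the set $\An(v)\setminus A$ is connected, avoids $S$, and has neighborhood $B(v)$. The rest of the moral graph is $M=M_D(S\cup\{x\}\cup B(v))$ with some additional edges inside $B(v)$. So the answer is \conn{} if and only if $x$ reaches $B(v)\setminus S$ in $M\setminus S$. Hence no vertex of $B(v)$ is ever removed, and the run depends on $v$ only through $B(v)$. It remains to treat the case where $v$ is a source.

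Suppose that $F=U\setminus\Pa(v)$ is nonempty. We show that some guess leads to a removal.

\begin{claim}\label{cl:guess}
There are a guess $(x,R)$ with $R\cap\Pa(v)=\emptyset$ and a list of at most $k^2$ pairs of distinct vertices with the following property. All but at most $(k+1)\big(k\binom k2+1\big)$ of the strands from $x$ to $v$ in $D_{U\setminus R}$ contain a path of $G[A\setminus\{x\}]$ joining a listed pair.
\end{claim}
\begin{claimproof}
For each $y\in A$, let $X_y$ be a set of at most $k$ vertices separating $y$ from $v$ in $G[A\cup\{v\}]-yv$. Let $K_y$ be the corresponding region of $y$. Then $K_y\cap\Pa(v)\subseteq\{y\}$.

Call the vertex before $v$ on a strand its \emph{foot}. Up to its foot, a strand is a path of $G[A]$. Feet lie in $U\setminus R$, and they are private vertices, so they are distinct.

Suppose first that, for some $y$, a vertex $x\in F\cap K_y$ has at most one neighbor in $X_y$. Let $z$ be this neighbor, or let $z=y$ if there is none. Take $R=\{x\}\cup((K_y\cup K_z)\setminus\{y,z\})$. At most two strands have their feet in $K_y\cup K_z$. Every other strand visits some $w\in X_y$. If $w=z$, then it later visits $X_z$. If $w\ne z$, then $w$ is not adjacent to $x$, and before $w$ the strand visits a fixed $x$-$w$-separator of size at most $k$. So at most $k$ pairs are needed for each $w$.

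Otherwise, for every $y$, each vertex of $F\cap K_y$ has two neighbors in $X_y$. Two vertices have at most $k$ common neighbors, so $|U\cap K_y|\le k\binom k2+1$. Take any $x\in F$ and $R=\{x\}$. At most $(k+1)(k\binom k2+1)$ strands have their feet in $K_x\cup\bigcup_{w\in X_x}K_w$. Every other strand visits some $w\in X_x$, and later a vertex of $X_w$.
\end{claimproof}

\begin{claim}
For this guess, $\sigma(D_{U\setminus R},x,v)\le32\,Q(n,k)$.
\end{claim}
\begin{claimproof}
Assign each strand, apart from the exceptions in Claim~\ref{cl:guess}, to one listed pair. The subpaths assigned to a pair form a bundle in $G$. Take a final cut for the pair, and classify the subpaths by their exits. There are at most $k+1$ classes, and the class using the leak has at most one member. By Lemma~\ref{lem:cut}, (S1) and (S2), each class gives a costly set of strands. Treating the exceptions as singletons, (S3) yields $m:=\sigma(D_{U\setminus R},x,v)\le Q_r(n,k)$ for
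\[
r=(k+1)\left(k^2+k\tbinom k2+1\right).
\]

For $k=2$ and $k=3$ we have $r=21$ and $r=76$. So $r\le32k$, which implies $Q_r(n,k)\le32\,Q(n,k)$.

For $k\ge4$ we have $r\le k^4\le k(k-1)^4$. So $r$ copies of $T$ occur as subtrees rooted at depth four in $k$ copies of $T$. This embedding multiplies costs by at most $16$. Thus $k$ copies of $T$ contain $m$ nodes of total cost at most $16(n-2)$. The cheapest $\lfloor m/16\rfloor$ of them cost at most $n-2$ in total, so $m\le16\,Q(n,k)+15\le32\,Q(n,k)$.
\end{claimproof}

The test for this guess is therefore small enough to be made. Since $\Pa(v)\subseteq U\setminus R$, the DAG $D[A\cup\{v\}]$ is a subgraph of $D_{U\setminus R}$. By (F2), the answer is \disc. So the procedure does not stop before $U=\Pa(v)$.
\end{proof}

The lemma does not tell us which vertices are sources. We extend $A$ by combining it with tests of size $\Oh(k)$.

\begin{theorem}\label{thm:algo}
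There is an algorithm that learns every DAG $D$ by $\Oh(n^{2k+6})$ tests of size at most $32\,Q(n,k)$, where $k=\max(\kappa(D),2)$. The algorithm need not know $k$.
\end{theorem}
\begin{proof}
Assume for now that $k$ is known. First make all tests of size at most $2k+2$. There are at most $n^{2k+4}$ of them, and $\min(n-2,2k+2)\le32\,Q(n,k)$.

We maintain an ancestral set $A$, initially empty, such that every nonadjacent pair in $A$ has been separated by some test. We then know the skeleton and the v-structures of $D[A]$, and we choose a DAG on $A$ that has them. Substituting it for $D[A]$ keeps $A$ ancestral and, by (F4), gives a DAG equivalent to $D$. So we may assume that $D[A]$ is known.

Compute $\hat B(v)$ for every $v\notin A$. Let $B$ be one of these sets of minimum size, and let $W=\{v\notin A:\hat B(v)=B\}$.

\begin{claim}
The set $A\cup W$ is ancestral, and $B(w)=B$ for all $w\in W$.
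\end{claim}
\begin{claimproof}
Let $v\in W$ and $w\in\An(v)\setminus A$, and let $s$ be a source in $\An(w)$. Then
\[
\hat B(s)=B(s)\subseteq B(w)\subseteq B(v)\subseteq B.
\]
By the choice of $B$, all these sets are equal. Lemma~\ref{lem:parents} now gives $\hat B(w)=B(w)=B$.
\end{claimproof}

For the analysis, fix a source $s\in W$ and a topological order that lists $A$ first and $s$ next. We have $\Pa(s)=B$, and all parents of vertices of $W$ lie in $B\cup W$. A vertex $w\in W\setminus\{s\}$ has at most $k$ parents in $B$, because they are common neighbors of $w$ and $s$. Since cliques have at most $k+2$ vertices, we obtain
\begin{equation}\label{eq:small}
|\Pa(w)\cap W|\le k+1\ \text{ and }\ |\Pa(w)|\le2k+1\quad\text{if }w\in W\setminus\{s\}\text{ and }\Pa(w)\cap W\text{ is a clique.}
\end{equation}
It also follows that if $|B|>k$, then $s$ is the only source in $W$, and hence an ancestor of all of $W$.

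Let $B_0=B$ if $|B|\le k$, and $B_0=\emptyset$ otherwise. Call $w\in W$ \emph{late} if there are $a,a'\in W\setminus\{w\}$ and a set $S\supseteq B_0$ with $|S|\le2k+1$ such that $(S,a,a')$ is answered \disc{} and $(S\cup\{w\},a,a')$ is answered \conn. The initial tests tell us which vertices are late.

\begin{claim}
\textup{(i)} A descendant in $W$ of a late vertex is late. \textup{(ii)} The vertex $s$ is not late. \textup{(iii)} If $w\in W$ is not late, then $\Pa(w)\cap W$ is a clique.
\end{claim}
\begin{claimproof}
Let $S,a,a'$ show that $w$ is late, and let $Y=\An(S\cup\{a,a'\})$. Then $w\notin Y$, since otherwise the two tests would have the same moral graph.

(i) A proper descendant $w'$ of $w$ lies outside $Y\cup\An(w)$. So an $a$-$a'$-path avoiding $S$ in $M_D(Y\cup\{w\})$ also avoids $w'$. It is still present in $M_D(Y\cup\{w'\})$, so $w'$ is late.

(ii) Suppose that $w=s$. If $|B|>k$, then $s\in\An(a)\subseteq Y$, a contradiction. If $|B|\le k$, then $\Pa(s)\subseteq S$. Adding $s$ to $Y$ then adds only edges inside $S\cup\{s\}$ to the moral graph, and these cannot connect $a$ to $a'$.

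(iii) Suppose that $\Pa(w)\cap W$ is not a clique. Let $c$ be the first vertex of $\An(w)\cap W$ with two nonadjacent parents $a,a'\in W$, and let $a$ precede $a'$. Then $a'\ne s$, and $\Pa(a')\cap W$ is a clique. By \eqref{eq:small}, the set $S=\Pa(a')\cup B_0$ has at most $2k+1$ vertices. It d-separates $a$ and $a'$ by (F1), whereas $S\cup\{c\}$ does not. So $c$ is late, and by (i) so is $w$.
\end{claimproof}

Let $A'$ consist of $A$ and the vertices of $W$ that are not late. By (i) and (ii), $A'$ is ancestral and larger than $A$. Let $x,w\in A'$ be nonadjacent, with $w\notin A$ and $x$ preceding $w$. If $w=s$, then $x\in A\setminus\hat B(s)$, and the pair was separated in Lemma~\ref{lem:parents}. Otherwise (iii), \eqref{eq:small} and (F1) show that it was separated by the initial test $(\Pa(w),x,w)$. So we can replace $A$ by $A'$.

After at most $n$ rounds we have $A=V$, and $D$ is learned. We have applied Lemma~\ref{lem:parents} at most $n^2$ times.

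If $k$ is unknown, run this procedure for $k=2,3,\dots$, abandoning a run if no DAG on $A$ fits the answers or if $A$ fails to grow. The bounds on the number and the size of the tests hold for every run. After each run, apply the stopping rule from the proof of Theorem~\ref{thm:upper}.
\end{proof}

\section{CONCLUSION}

We have determined what remains of the bounds of \citet{KFP} when the edges are directed. The worst-case size of the tests grows from $\kappa$ to exactly $Q(n,\kappa)$, and planarity and bounded treewidth of the skeleton do not reduce it. With tests of size $\Theta(Q(n,\kappa))$, the number of tests remains $n^{\Theta(\kappa)}$.

Two questions about the number of tests are left open. Can the factor $32$ in Theorem~\ref{thm:algo} be reduced to $1$ while keeping $n^{\Oh(\kappa)}$ tests? And what is the best constant in the exponent? Theorems~\ref{thm:count} and~\ref{thm:algo} place it between $1/4$ and $2$.

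\end{document}
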